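# Bounding the Price of Marginal Covariate Adjustment in Clinical Trials with Binary, Ordinal, and Time-to-Event Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prognostic covariates can enter a trial analysis through a conditional regression model or through model-robust adjustment of a marginal comparison. Under logistic regression, the two approaches have the same local power. We show that this equivalence fails under proportional odds models with three or more categories and under Cox models, whenever the covariates are prognostic. The loss is nevertheless bounded. A suitable test of the marginal null hypothesis needs asymptotically at most $\pi^2/6\approx1.645$ times as many patients as the correctly specified conditional test. This holds for every covariate distribution, number of categories, baseline hazard, and distribution of independent censoring. The constant cannot be improved by any valid test: it is approached whenever a continuous Cox score is scaled up with the marginal survival curve held fixed. We also relate precision gain to non-collapsibility. If the marginal log hazard ratio or log odds ratio is locally $\kappa$ times the conditional one, its relative precision-gain potential lies between $1-\kappa$ and $1-\kappa^2$. Hence the efficiently adjusted log-rank and Wilcoxon tests need at most the geometric mean of the unadjusted and conditional sample sizes.

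## 1 Introduction

A trial with prognostic baseline covariates can be analyzed in two ways. A conditional analysis tests the treatment coefficient in a regression model. A marginal analysis compares the outcome distributions of the two arms and uses the covariates only to reduce noise. Regulatory guidance admits both (FDA, 2023). The marginal analysis keeps its meaning when the regression model is wrong. The question for trial design is how many additional patients it requires when the model is right.

Hammerschmied, Stock, and Schnuerch (2026) studied marginal analyses of binary endpoints. They derived the *precision-gain potential*, the largest variance reduction available from adjustment, and compared it with the prognostic strength of the covariates. They also introduced a calibration path that scales the covariate effects while holding the marginal risks fixed, and they proposed time-to-event endpoints as a direction for further work.

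For logistic regression, the comparison with a conditional analysis is settled. The marginal log odds ratio is attenuated by one minus the proportion of explained variance (Neuhaus et al., 1991). Conditional adjustment increases power (Robinson and Jewell, 1991), and standardization recovers all of that increase (Rosenblum and Steingrimsson, 2016).

For other endpoints, the available results concern particular procedures. Omitting covariates from a Cox model attenuates the treatment coefficient and reduces power (Gail et al., 1984; Lagakos and Schoenfeld, 1984; Morgan, 1986). Augmented log-rank tests are asymptotically at least as efficient as the unadjusted test (Lu and Tsiatis, 2008; Ye et al., 2024). Their gain has been written as a squared correlation (Zhou et al., 2026) and expanded for weak covariate effects (Zhang et al., 2026). Li et al. (2023) estimate gains for ordinal and survival estimands from external data. We know of no earlier bound on how far the best marginal analysis can fall behind the conditional one under general censoring or on a general ordinal scale.

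This article gives such a bound, in the spirit of Hodges and Lehmann (1956). We first show that the efficiency of the best marginal analysis is never below $6/\pi^2$. This number is classical as the efficiency of least squares on uncensored log-exponential data (Cox and Hinkley, 1968). What is new is that it can be guaranteed under censoring and for ordinal outcomes, and that no valid marginal test can guarantee more. We then bound precision-gain potential on both sides in terms of non-collapsibility. Finally, we extend the calibration path to survival outcomes and show that its limits are the extremal cases.

## 2 Motivating Example

Let $X\sim\mathcal N(0,1)$ and $Z=1/(2X^2)$, so that $\mathbb E e^{-tZ}=e^{-\sqrt t}$. Treatment $A$ is assigned by a fair coin. The event time $Y$ is uncensored and has conditional hazard $Ze^{\beta(A-1/2)}$. This is a positive stable model (Hougaard, 1986). Its marginal hazards are also proportional, with log hazard ratio $\beta/2$, so the setting is favorable to the log-rank test.

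At $\beta=0$, the log-rank score is $1-\sqrt Y$, which has variance one. Its mean conditional variance is $(1-\pi/4)\,\mathbb E(1/Z)=2-\pi/2$. Adjustment can therefore remove $57\%$ of the variance. Table 1 shows the resulting sample sizes.

**Table 1.** Asymptotic sample size relative to the conditional Cox test

| Marginal estimand | Unadjusted | Efficiently adjusted |
|---|---|---|
| Log hazard ratio | $4$ | $8-2\pi\approx1.72$ |
| Difference in mean log time | $2\pi^2/3\approx6.58$ | $\pi^2/6\approx1.64$ |

Even after its full precision-gain potential is realized, the marginal hazard ratio needs $72\%$ more patients than the conditional analysis. A different marginal estimand does better. To find the price of a marginal analysis, we must therefore optimize over estimands and tests as well as over adjustments.

## 3 The Price of a Marginal Analysis

### 3.1 Models, Valid Tests, and Marginal Scores

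Patients are i.i.d. The covariate $X$ has an arbitrary distribution, and $A\sim\operatorname{Bernoulli}(r)$ is independent of $X$, with $r\in(0,1)$ known. The censoring time $C\in(0,\infty]$ is independent of $(X,A,Y)$ and otherwise arbitrary. We observe $A$ and
$$O=(X,U,\Delta),\qquad U=Y\wedge C,\qquad \Delta=\mathbf 1\{Y\le C\}.$$

Let $\eta(X)$ be any real-valued prognostic score. In the **proportional odds model**, $Y\in\{1,\dots,K\}$, $C=\infty$, and
$$\operatorname{logit}\mathbb P(Y\le j\mid A,X)=\theta_j+\eta(X)+\beta(A-r),\qquad \theta_1<\dots<\theta_{K-1}. \tag{PO}$$
The case $K=2$ is logistic regression. In the **Cox model**,
$$\mathbb P(Y>t\mid A,X)=\exp\{-\Lambda(t)e^{\eta(X)+\beta(A-r)}\}, \tag{PH}$$
where $\Lambda$ increases continuously and strictly from $0$ to $\infty$.

Write $P_\beta$ for either law. Expectations are taken under $P_0$ unless stated otherwise. In (PO), let $F_j(X)$ and $p_j(X)$ be the cumulative and category probabilities under $P_0$, with $F_0=0$ and $F_K=1$. Both models are differentiable in quadratic mean at $\beta=0$, with score $(A-r)u$, where
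$$u=1-F_{Y-1}(X)-F_Y(X)\quad\text{in (PO)},\qquad u=\Delta-e^{\eta(X)}\Lambda(U)\quad\text{in (PH)}.$$
We have $\mathbb E(u\mid X,C)=0$. The information $I=\mathbb Eu^2$ equals $\mathbb E\{1-\sum_jp_j(X)^3\}/3$ in (PO) and $\mathbb P(\Delta=1)$ in (PH).

The *marginal null hypothesis* $H_0$ consists of all laws with randomization and independent censoring as above under which $Y$ has the same distribution in both arms. It assumes no regression model and no particular censoring distribution. Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper normal quantile. A sequence of tests is *valid* if its upper limiting rejection probability is at most $\alpha$ along every sequence of laws in $H_0$.

Define the *marginal efficiency* $e^\star$ as the supremum of all $e\ge0$ for which some valid sequence satisfies
$$\liminf_{n\to\infty}P^{\,n}_{\delta/\sqrt n}(\text{reject})\ \ge\ \Phi\Big(\delta\sqrt{r(1-r)\,e\,I}-z_\alpha\Big)\qquad\text{for all }\delta>0.$$
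The conditional score test has this power with $e=1$. Thus $1/e^\star$ is the smallest factor by which the sample size must grow if rejection is to establish a difference between the marginal distributions.

A *marginal score* is a square-integrable function $b(U,\Delta)$ whose mean is compared between arms. Let $\mathcal A$ be the $L^2$ closure of the functions $\mathbb E\{m(X,C)\mid O\}$ with $m(X,C)\in L^2$. This is the usual augmentation space, generated by functions of $X$ and censoring-martingale integrals (Tsiatis, 2006; Lu and Tsiatis, 2008; see Appendix A.1). If $C$ is constant, it contains only functions of $X$. Put
$$R(b)=\inf_{g\in\mathcal A}\mathbb E(b-g)^2,\qquad \mathcal G(b)=1-\frac{R(b)}{\operatorname{Var}b},\qquad e(b)=\frac{\{\mathbb E(bu)\}^2}{R(b)\,I},$$
with $e(b)=0$ if $R(b)=0$. Here $\mathcal G(b)$ is the relative precision-gain potential at $P_0$, and $e(b)$ is the efficiency of the optimally adjusted comparison.

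**Proposition 1 (Bounds on Marginal Efficiency).** *For every marginal score $b$ and every bounded $w(X,Y)$ with $\mathbb E(w\mid X)=\mathbb E(w\mid Y)=0$,*
$$e(b)\ \le\ e^\star\ \le\ \mathbb E\big[\{u-\mathbb E(w\mid O)\}^2\big]/I.$$

This proposition uses standard semiparametric arguments. The work lies in choosing $b$ and $w$. All proofs are in the Appendix.

### 3.2 A Universal Bound

**Theorem 1 (Price of a Marginal Analysis).** *In both (PO) and (PH):*

1. *$e^\star\ge6/\pi^2$.*
2. *$e^\star=1$ if and only if the endpoint is binary or $\eta(X)$ is almost surely constant.*

Explicit scores achieve the first assertion. For an ordinal endpoint, take
$$b(y)=\sum_{j=1}^Kt_j\operatorname{sign}(j-y),\qquad t_j=\tanh\frac{\theta_j-\theta_{j-1}}2, \tag{1}$$
with $\theta_0=-\infty$ and $\theta_K=\infty$. For a time-to-event endpoint, take
$$b=\mathbb E(b^\circ\mid U,\Delta),\qquad b^\circ=-\log\Lambda(U)-\tfrac12(1-\Delta). \tag{2}$$
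If $b^\circ$ is not square-integrable, its truncations achieve the bound in the limit.

For example, suppose that every patient is followed until time $\tau$ and that the baseline hazard is Weibull with shape $k$. Up to sign, (2) then compares
$$k\,\mathbb E\log(Y\wedge\tau)+\tfrac12\,\mathbb P(Y>\tau)$$
between arms. This is a collapsible estimand that does not involve the covariates.

## 4 From Non-Collapsibility to Precision Gain

We now turn to the standard marginal summaries. Let $\bar F_j=\mathbb P(Y\le j)$ in (PO), and let $H$ be the marginal cumulative hazard in (PH). The Wilcoxon and log-rank scores are
$$s=1-\bar F_{Y-1}-\bar F_Y\qquad\text{and}\qquad s=\Delta-H(U).$$
Put $V=\mathbb Es^2$, $\mathcal G=\mathcal G(s)$, and $\kappa=\mathbb E(su)/V$.

The unadjusted log odds ratio or log hazard ratio estimator has influence function $(A-r)s/\{r(1-r)V\}$ at $P_0$. Under local alternatives it is therefore centered at $\kappa\beta$. Thus $\kappa$ is the attenuation factor due to non-collapsibility, and $\mathcal G$ is the relative precision-gain potential of the marginal coefficient.

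**Theorem 2 (Attenuation Bounds Precision Gain).** *In both (PO) and (PH), $0<\kappa\le1$ and*
$$1-\kappa\ \le\ \mathcal G\ \le\ 1-\kappa^2.$$
*The lower bound is an equality for binary endpoints.*

Non-collapsibility therefore determines precision-gain potential to within a factor of two, however strong the covariates are. In (PO), the proof also identifies $1-\kappa$ as a weighted average of
$$\frac{\operatorname{Var}F_j(X)}{\bar F_j(1-\bar F_j)},\qquad j=1,\dots,K-1.$$
These are the relative marginal prognostic strengths of Hammerschmied et al. (2026) for the dichotomized outcomes.

The conditional test, the efficiently adjusted standard test, and the unadjusted standard test require asymptotic sample sizes in the proportions
$$n_{\rm cond}:n_{\rm adj}:n_{\rm unadj}=\frac1I:\frac{1-\mathcal G}{\kappa^2V}:\frac1{\kappa^2V}.$$

**Corollary 1 (Geometric-Mean Rule).** *In both models,*
$$n_{\rm cond}\ \le\ n_{\rm adj}\ \le\ \sqrt{n_{\rm cond}\,n_{\rm unadj}}\ \le\ n_{\rm cond}/\kappa.$$

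On the logarithmic scale, marginal adjustment always recovers at least half of the saving offered by the conditional model. When follow-up varies between patients, efficient adjustment includes the censoring terms in $\mathcal A$.

## 5 Sharpness Along Calibration Paths

Fix a score $\eta(X)$, a censoring distribution, and a marginal survival function $S$ that decreases continuously and strictly from $1$ to $0$. For $\lambda\ge0$, define $\Lambda_\lambda$ by
$$\mathbb E\exp\{-\Lambda_\lambda(t)e^{\lambda\eta(X)}\}=S(t).$$
The Cox models with score $\lambda\eta$ and baseline $\Lambda_\lambda$ form the survival counterpart of the calibration path of Hammerschmied et al. (2026). The event probability, and hence the local power of the conditional test, is constant along this path.

**Theorem 3 (Limiting Marginal Efficiency).** *Suppose that $\eta(X)$ has a density that is continuous on an open set of probability one. For every $S$ and every censoring distribution,*
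$$\lim_{\lambda\to\infty}e^\star=\frac6{\pi^2}.$$

The constant in Theorem 1 is therefore best possible, even when the marginal survival curve and the censoring distribution are prescribed. One normally distributed covariate suffices to approach it.

Score (2) depends on the conditional baseline hazard. The next result shows that a score chosen from the marginal survival curve alone has no positive guarantee. It also addresses the sharpness of Theorem 2.

**Proposition 2 (Limits for Fixed Scores).**

1. *Let $C=\infty$, and fix $S$ and a marginal score $b(Y)$ of positive variance. The infimum of $e(b)$ over Cox models with marginal survival function $S$ is zero.*
2. *For every $\varepsilon\in(0,1)$, there is a calibration path along which $\kappa\to\varepsilon$ and $\mathcal G\to1-\varepsilon$. Along it, $n_{\rm adj}/\sqrt{n_{\rm cond}n_{\rm unadj}}\to1$.*
3. *In (PH) with bounded nondegenerate $\eta(X)$ and $C=\tau$, we have $\mathcal G/(1-\kappa^2)\to1$ as $\tau\downarrow0$.*

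The first assertion covers the marginal hazard ratio, restricted mean survival time, and survival at a fixed time.

## 6 Illustrative Application

Let $Z=e^{\eta(X)}$ be standard exponential, $\Lambda(t)=t$, and $C=\tau$. The marginal hazard is $1/(1+t)$, and the event probability is $d=\tau/(1+\tau)$. Formula (B.1) gives $\kappa=1-d/2$. Also,
$$\mathbb E(s\mid X)=\int_0^\tau\Big(Z-\frac1{1+t}\Big)e^{-Zt}\,dt.$$
Squaring, averaging over $Z$, and substituting $v=t/(1+t)$ gives
$$\mathcal G=\frac1d\int_0^d\!\!\int_0^d\frac{(1-v)(1-v')(1+vv')}{(1-vv')^3}\,dv\,dv'=\sum_{j\ge1}d^{2j-1}\Big(1-\frac{jd}{j+1}\Big)^2.$$

**Table 2.** Precision gain and sample sizes for the marginal hazard ratio

| $d$ | $\kappa$ | Bounds on $\mathcal G$ | $\mathcal G$ | $n_{\rm unadj}/n_{\rm cond}$ | $n_{\rm adj}/n_{\rm cond}$ | Geometric-mean bound |
|---|---|---|---|---|---|---|
| 0.4 | 0.8 | [0.20, 0.36] | 0.296 | 1.56 | 1.10 | 1.25 |
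| 0.8 | 0.6 | [0.40, 0.64] | 0.515 | 2.78 | 1.35 | 1.67 |
| 1 | 0.5 | [0.50, 0.75] | 0.645 | 4.00 | 1.42 | 2.00 |

Suppose that the conditional test needs 400 patients and that $\kappa=0.8$. The unadjusted log-rank test then needs 625. With no further information about the Cox model, Corollary 1 shows that efficient adjustment reduces this number to at most 500. In the model of Table 2, the number is 440.

## 7 Discussion

For binary endpoints, realizing the precision-gain potential recovers all the power of a correctly specified logistic analysis. For ordinal and time-to-event endpoints, some of the conditional power is unavailable to every valid marginal test. Our first result bounds the resulting increase in sample size by the sharp factor $\pi^2/6$. Our second shows that attenuation of a standard marginal coefficient is always accompanied by at least the same proportional reduction in attainable variance.

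The results have several limitations. First, they concern first-order power under local alternatives. Second, censoring is assumed independent of covariates and treatment. Third, the tests attaining the lower bounds use weights computed from the baseline law $P_0$. Incorrect weights leave these tests valid but may reduce their power, so $e^\star$, like precision-gain potential, is a benchmark. Finally, sharpness is proved within the Cox family. The best constant within the proportional odds family alone remains open.

# Appendix

## A The Price of a Marginal Analysis

### A.1 Proof of Proposition 1

**Upper bound.** For small $\beta$, let $Q_\beta$ have density $1+\beta(A-r)w(X,Y)$ with respect to the full-data law $P_0$. The conditions on $w$ preserve the laws of $(A,X)$ and $(A,Y)$, so $Q_\beta\in H_0$. Its observed-data score is $(A-r)\mathbb E(w\mid O)$.

Apply local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Chapters 6, 7, and 25). Under $Q^n_{\delta/\sqrt n}$, the log likelihood ratio of $P^n_{\delta/\sqrt n}$ to $Q^n_{\delta/\sqrt n}$ converges to $\mathcal N(-\sigma^2/2,\sigma^2)$, where
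$$\sigma^2=\delta^2r(1-r)\,\mathbb E\big[\{u-\mathbb E(w\mid O)\}^2\big].$$
By the Neyman–Pearson lemma, every valid test has upper limiting power at most $\Phi(\sigma-z_\alpha)$.

**Lower bound.** We may assume $\mathbb E(bu)>0$. Since $\mathbb E(u\mid X,C)=0$, the score $u$ is orthogonal to $\mathcal A$. By $L^2$ approximation, it suffices to prove
$$e^\star\ge\frac{\{\mathbb E(\phi u)\}^2}{I\,\mathbb E\phi^2}\qquad\text{for }\phi=b-\mathbb E\{m(X,C)\mid O\},$$
with $b$ and $m$ bounded.

Let $N(t)=\mathbf 1\{U\le t,\Delta=0\}$ and $J(t)=\mathbf 1\{Y>t,C\ge t\}$. Both are observed. Let $\Lambda_C$ be the cumulative hazard of $C$, and set $dM=dN-J\,d\Lambda_C$. Stopping the single-jump martingale representation of $m(x,C)$ (Davis, 1976) just before $Y$ gives
$$\mathbb E\{m(X,C)\mid O\}=m_0(X)+\int\gamma(t,X)\,dM(t).$$
Here $m_0(x)=\mathbb Em(x,C)$, and $\gamma(t,x)=m(x,t)-\mathbb E\{m(x,C)\mid C>t\}$ is bounded, with the conditional mean set to zero when undefined. Conversely, any bounded $\gamma$ is obtained by taking $m$ to be the corresponding unstopped integral. This justifies the description of $\mathcal A$ in Section 3.1.

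For a block of $k$ patients, put $\Gamma_i(t)=(A_i-r)\gamma(t,X_i)$, $J_+=\sum_iJ_i$, and $\bar\Gamma=\sum_iJ_i\Gamma_i/J_+$, with $0/0=0$. Define the bounded statistic
$$B=\sum_{i=1}^k(A_i-r)\{b(U_i,\Delta_i)-m_0(X_i)\}-\sum_{i=1}^k\int(\Gamma_i-\bar\Gamma)\,dN_i.$$

Under any law in $H_0$, the first sum has mean zero, because $A$ is independent of $X$ and, separately, of $(U,\Delta)$. Since $\sum_iJ_i(\Gamma_i-\bar\Gamma)=0$, each $N_i$ in the second sum can be replaced by its martingale under that law, conditional on all $(X_i,A_i,Y_i)$. Hence $B$ has mean zero throughout $H_0$.

Under $P_0$,
$$B=\sum_i(A_i-r)\phi(O_i)+\sum_i\int\bar\Gamma\,dM_i.$$
The $A_i$ are now independent of the $O_i$, so the last term has second moment at most
$$\mathbb E\int\bar\Gamma^2J_+\,d\Lambda_C\le\|\gamma\|_\infty^2\,\mathbb E\int\mathbf 1\{J_+>0\}\,d\Lambda_C=\|\gamma\|_\infty^2\,\mathbb E\int\frac{\sum_idN_i}{J_+}\le\|\gamma\|_\infty^2(1+\log k).$$

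Fix a large $k$, split the trial into $L=\lfloor n/k\rfloor$ blocks, and choose $0<\epsilon<\mathbb EB^2$. Reject when
$$\sum_{l\le L}B_l>z_\alpha\max\Big(\sum_{l\le L}B_l^2,\ L\epsilon\Big)^{1/2}.$$
Along any null sequence, pass to a subsequence on which the block variance converges. Validity follows from the central limit theorem for bounded arrays if the limit is positive, and from Chebyshev's inequality if it is zero.

Under $P_{\delta/\sqrt n}$, the studentized statistic is asymptotically normal with unit variance and mean
$$\delta\,\mathbb E\Big\{B\sum_i(A_i-r)u_i\Big\}\Big/\sqrt{k\,\mathbb EB^2}.$$
As $k\to\infty$, this tends to $\delta\sqrt{r(1-r)}\,\mathbb E(\phi u)/\sqrt{\mathbb E\phi^2}$. ∎

We will also use the following reduction to fixed censoring times. Let $b^\circ(U,\Delta,C)$ be square-integrable, and put $b=\mathbb E(b^\circ\mid U,\Delta)$. The law of $C$ given $O$ does not involve $X$, so $b=\mathbb E(b^\circ\mid O)$. Taking $m=\mathbb E(b^\circ\mid X,C)$ and applying Jensen's inequality gives
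$$\mathbb E(bu)=\mathbb E\operatorname{Cov}(b^\circ,u\mid X,C),\qquad R(b)\le\mathbb E\operatorname{Var}(b^\circ\mid X,C). \tag{A.1}$$

### A.2 Proof of Theorem 1, Part 1: Time-to-Event Endpoints

**Lemma A1.** *Let $T$ be standard exponential and $L_z=\log(T\wedge z)+\frac12\mathbf 1\{T>z\}$. For $0<z<\infty$,*
$$\operatorname{Var}L_z\le\frac{\pi^2}6\,(1-e^{-z}+ze^{-z}).$$

*Proof.* Put $D_z=\max\{\log(z/T),0\}$ and
$$\mu(z)=\mathbb ED_z=\int_0^z\frac{1-e^{-t}}t\,dt.$$
Since $L_z=\log z-D_z+\frac12\mathbf 1\{T>z\}$,
$$\operatorname{Var}L_z=\operatorname{Var}D_z+\mu e^{-z}+\tfrac14e^{-z}(1-e^{-z}).$$
Moreover, $(\mathbb ED_z^2)'=2\mu/z$, so $(\operatorname{Var}D_z)'=2\mu e^{-z}/z$.

Let $\Psi(z)$ be the right side of the asserted inequality minus the left side. Then $\Psi(0+)=0$. Also $\Psi(\infty)=0$, because $\operatorname{Var}\log T=\pi^2/6$. Differentiation gives
$$e^z\Psi'(z)=\frac{\pi^2}6(2-z)+\mu-\frac{2\mu}z-\mu'-\frac{e^{-z}}2+\frac14.$$

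The function $\mu'(z)=\int_0^1e^{-zv}dv$ is decreasing and convex. Hence $\mu$ is concave, and $\mu(z)/z=\int_0^1\mu'(zv)\,dv$ is convex. It follows that $e^z\Psi'(z)$ is concave. Its limit at zero is $\pi^2/3-13/4>0$, and it tends to $-\infty$ because $\mu=O(\log z)$. Thus $\Psi$ first increases and then decreases, so $\Psi\ge0$. ∎

Condition on $(X,C)$, and put $T=e^{\eta(X)}\Lambda(Y)$ and $z=e^{\eta(X)}\Lambda(C)$. The score in (2) is $b^\circ=\eta(X)-L_z$, and $u$ is the conditional mean of $1-T$ given the censored observation. Using $\operatorname{Cov}(\mathbf 1\{T>t\},T)=te^{-t}$, we obtain
$$\operatorname{Cov}(b^\circ,u\mid X,C)=\operatorname{Cov}(L_z,T)=1-e^{-z}+\tfrac12ze^{-z}.$$
Since $\operatorname{Var}(u\mid X,C)=1-e^{-z}$, Lemma A1 states that
$$\operatorname{Var}(b^\circ\mid X,C)\le\frac{\pi^2}6\big\{2\operatorname{Cov}(b^\circ,u\mid X,C)-\operatorname{Var}(u\mid X,C)\big\}.$$
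When $C=\infty$, this holds with equality.

Write $\chi=\mathbb E\operatorname{Cov}(b^\circ,u\mid X,C)>0$. By (A.1),
$$R(b)\le\frac{\pi^2}6(2\chi-I)\le\frac{\pi^2}6\cdot\frac{\chi^2}I.$$
Hence $e(b)\ge6/\pi^2$, and Proposition 1 applies.

If $b^\circ\notin L^2$, clip it to $[-k,k]$. Clipping is 1-Lipschitz, so it does not increase the conditional variances, which are uniformly bounded. The mean conditional covariance tends to $\chi$ by dominated convergence. Letting $k\to\infty$ gives the same bound on $e^\star$. ∎

### A.3 Proof of Theorem 1, Part 1: Ordinal Endpoints

**Lemma A2.** *For the score (1), conditionally on any value of $X$,*
$$\operatorname{Cov}(b,u)=1-\sum_jt_jp_j^2,\qquad \operatorname{Var}b\le\frac{\pi^2}3\operatorname{Cov}(b,u).$$

*Proof.* Put $x_j=F_{j-1}$ and $z_j=1-F_j$, so that $x_j+p_j+z_j=1$. We omit the index when considering one category. For an interior category, $e^{\theta_j-\theta_{j-1}}=(xz+p)/(xz)$. Hence, for all categories,
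$$t=\frac p{p+2xz}. \tag{A.2}$$

Let $\sigma_j=\operatorname{sign}(j-Y)=\mathbf 1\{Y\le j-1\}+\mathbf 1\{Y\le j\}-1$. We have $\mathbb E(u\mathbf 1\{Y\le j\})=F_j(1-F_j)$, and direct calculation gives
$$\operatorname{Cov}(\sigma_j,u)=2xz+p-p^2,\qquad\operatorname{Var}\sigma_j=4xz+p-p^2,$$
$$\operatorname{Cov}(\sigma_i,\sigma_j)=(2x_i+p_i)(2z_j+p_j)\qquad(i<j).$$
The first formula and (A.2) prove the covariance identity.

*Step 1: an exact variance formula.* Put $\ell_j=t_j(2x_j+p_j)$ and $\ell'_j=t_j(2z_j+p_j)$. Then
$$\operatorname{Var}b=\sum_jt_j^2\operatorname{Var}\sigma_j+2\sum_{i<j}\ell_i\ell_j'.$$
Write $\ell_i\ell_j'=(\ell_i-p_i)(\ell_j'-p_j)+\ell_ip_j+p_i\ell'_j-p_ip_j$. By (A.2),
$$t^2\operatorname{Var}\sigma+2\ell z+2\ell'x=4p-2tp^2-t^2p(1+p).$$
Therefore
$$\operatorname{Var}b=3+\sum_j\big\{p_j^2-2t_jp_j^2-t_j^2p_j(1+p_j)\big\}+2\sum_{i<j}(\ell_i-p_i)(\ell_j'-p_j). \tag{A.3}$$

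*Step 2: terms involving two categories.* Let $\bar v=x+p/2$. Since $p+2xz=2\bar v(1-\bar v)+p^2/2$, we have $p\le\ell\le p/(1-\bar v)$. Jensen's inequality and symmetry give
$$0\le\ell_i-p_i\le\int_{F_{i-1}}^{F_i}\frac v{1-v}\,dv,\qquad 0\le\ell_j'-p_j\le\int_{F_{j-1}}^{F_j}\frac{1-v}v\,dv.$$
For $v<v'$, define
$$\rho(v,v')=\frac{v'-v}{(1-v)v'}=1-\frac{v(1-v')}{(1-v)v'}=\frac1{1-v}+\frac1{v'}-\frac1{(1-v)v'}.$$
Let $\rho_j$ be twice its integral over $F_{j-1}<v<v'<F_j$. By the last expression, twice its integral over $0<v<v'<1$ is $\rho_*=4-\pi^2/3$.

The final term in (A.3) is at most twice the integral of $1-\rho$ over pairs $v<v'$ in different categories. That integral bound equals $1-\sum_jp_j^2-\rho_*+\sum_j\rho_j$. Also, $t(1+p)\ge2p$, because $4xz\le1-p$. Thus
$$\operatorname{Var}b\le\frac{\pi^2}3+\sum_j(\rho_j-4t_jp_j^2). \tag{A.4}$$

*Step 3: terms involving one category.* Substitute $v=x+py$ and $v'=x+py'$. Since $x+p+z=1$,
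$$(1-v)v'\ge xz+p(1-y)y'.$$
Using $xz/p=(1-t)/(2t)$ and convexity of the reciprocal,
$$\rho(v,v')\le\frac{t(y'-y)}{(1-t)/2+t(1-y)y'}\le t\big\{2(1-t)(y'-y)+t\rho(y,y')\big\}.$$
Integration gives
$$\rho_j\le t_jp_j^2\big\{\tfrac23(1-t_j)+t_j\rho_*\big\}\le\rho_*t_jp_j^2,$$
where the last step uses $\pi^2<10$. Substitution into (A.4) proves the lemma. ∎

The probability that three conditionally independent copies of $Y$ are distinct is $1-3\sum p_j^2+2\sum p_j^3\ge0$. Consequently,
$$2\operatorname{Var}(u\mid X)=\tfrac23\Big(1-\sum_jp_j^3\Big)\le1-\sum_jp_j^2\le\operatorname{Cov}(b,u\mid X).$$
Averaging over $X$ gives $\mathbb E(bu)\ge2I$, and Lemma A2 gives $R(b)\le(\pi^2/3)\mathbb E(bu)$. Hence $e^\star\ge e(b)\ge6/\pi^2$. ∎

### A.4 Proof of Theorem 1, Part 2

Taking $w=0$ in Proposition 1 gives $e^\star\le1$. If $\eta$ is constant, then $u$ is a marginal score and $e(u)=1$. If $K=2$, then $u=b-\mathbb E(b\mid X)$ for $b=\mathbf 1\{Y=1\}$, so $e(b)=1$.

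In the remaining cases, it suffices to find $w$ as in Proposition 1 with $\mathbb E(wu)\ne0$. A small multiple of $w$ of the appropriate sign then gives $e^\star<1$.

Choose disjoint compact intervals $D_1,D_2$, each containing $\eta(X)$ with positive probability. Let $p(y\mid x)$ be the conditional density of $Y$ with respect to counting or Lebesgue measure, and put
$$w=\left\{\frac{\mathbf 1(\eta\in D_1)}{\mathbb P(\eta\in D_1)}-\frac{\mathbf 1(\eta\in D_2)}{\mathbb P(\eta\in D_2)}\right\}\frac{\omega(Y)}{p(Y\mid X)}.$$
If $\omega$ is bounded, has compact support in $(0,\infty)$, and integrates to zero, then $w$ is bounded and both of its conditional means vanish.

In (PO) with $K\ge3$, take $\omega=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$. The difference between the values of $u$ at these two categories is $F_2(X)$, which is strictly increasing in $\eta$. Hence $\mathbb E(wu)\neq0$.

In (PH), transform time so that $\Lambda(t)=t$. Then
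$$\mathbb E(u\mid X,Y=t)=\mathbb P(C\ge t)-e^{\eta(X)}\mathbb E(t\wedge C).$$
The continuous function $t\mapsto\mathbb E(t\wedge C)$ is not constant. We can therefore choose $\omega$ with $\int\omega(t)\mathbb E(t\wedge C)\,dt\ne0$, and again $\mathbb E(wu)\ne0$. ∎

## B From Non-Collapsibility to Precision Gain

### B.1 Proof of Theorem 2

**Upper bound.** Since $u$ is orthogonal to $\mathcal A$, the Cauchy–Schwarz inequality gives
$$\kappa^2V^2\le R(s)I=(1-\mathcal G)VI.$$
In (PH), $V=I=\mathbb P(\Delta=1)$ by the counting-process martingale isometry. In (PO), $V=\{1-\sum_j(\mathbb Ep_j)^3\}/3\ge I$ by Jensen's inequality. In both cases, $\kappa^2\le1-\mathcal G$.

**Lower bound in (PH).** Transform time so that $\Lambda(t)=t$, and put $Z=e^{\eta(X)}$. The marginal hazard is
$$h(t)=H'(t)=\frac{\mathbb E(Ze^{-Zt})}{\mathbb Ee^{-Zt}}.$$
It is nonincreasing, so $th(t)\le H(t)$.

Condition on $Z=z$ and $C=c$. Let $g(t)=H(t)$ for $t\le c$, and $g(t)=H(c)+z(t-c)$ for $t>c$. By lack of memory, $s$ and $u$ are the conditional means of $1-g(Y)$ and $1-zY$ given $(U,\Delta)$. Both projections leave the same residual, $\{1-z(Y-c)\}\mathbf 1\{Y>c\}$, whose variance is $e^{-zc}$. For $c=\infty$ there is no residual. Therefore
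$$\operatorname{Cov}(s,u)-\operatorname{Var}s=\operatorname{Cov}\{g(Y),zY\}-\operatorname{Var}g(Y).$$

The kernel $k(t,t')=\operatorname{Cov}(\mathbf 1\{Y>t\},\mathbf 1\{Y>t'\})$ is nonnegative and symmetric, with $\int k(t,t')\,dt'=te^{-zt}$. It follows that
$$\operatorname{Cov}\{g(Y),zY\}=\int zg'(t)\,te^{-zt}dt$$
and, as in Cacoullos (1982),
$$\operatorname{Var}g(Y)=\iint g'(t)g'(t')k(t,t')\,dt\,dt'\le\int g'(t)^2\,te^{-zt}dt.$$
Because $g'=z$ beyond $c$, we obtain
$$\operatorname{Cov}(s,u\mid X,C)-\operatorname{Var}(s\mid X,C)\ge\int_0^Cth(t)\{Z-h(t)\}e^{-Zt}dt.$$

The right side has mean zero, since $C$ is independent of $Z$ and $\mathbb E[\{Z-h(t)\}e^{-Zt}]=0$. Fubini's theorem applies because each of its two parts has mean at most $\mathbb E\{Yh(Y)\}\le\mathbb EH(Y)=1$. By (A.1), $R(s)\le\mathbb E(su)$, which is $1-\mathcal G\le\kappa$.

The same calculation gives $\operatorname{Cov}(s,u\mid Z=z,C=c)=\int_0^cth(t)ze^{-zt}dt+zce^{-zc}$. Averaging yields
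$$\kappa V=\mathbb E\{Uh(U)\}>0. \tag{B.1}$$

**Lower bound in (PO).** For $1\le k<K$, put $\omega_k=\bar F_{k+1}-\bar F_{k-1}>0$. Then $s=\sum_k\omega_k(\mathbf 1\{Y\le k\}-\bar F_k)$, so
$$V=\sum_k\omega_k\bar F_k(1-\bar F_k),\qquad\kappa V=\sum_k\omega_k\mathbb E\{F_k(1-F_k)\}>0.$$
With $m(X)=\mathbb E(s\mid X)$, it follows that
$$(1-\kappa)V=\sum_k\omega_k\operatorname{Var}F_k,\qquad\mathcal GV=\operatorname{Var}m=\sum_k\omega_k\operatorname{Cov}(m,F_k).$$
It remains to show that $\operatorname{Cov}(m,F_k)\ge\operatorname{Var}F_k$.

Define the antisymmetric function
$$D(x,x')=\sum_{i<j}\{p_i(x)p_j(x')-p_j(x)p_i(x')\}.$$
For an independent copy $X'$ of $X$, we have $m(x)=\mathbb ED(x,X')$.

Suppose $\eta(x)\ge\eta(x')$, and put $a=e^{\eta(x)-\eta(x')}$. The ratios $p_j(x)/p_j(x')$ are consecutive chord slopes of the concave map $v\mapsto av/\{1+(a-1)v\}$, so they are nonincreasing in $j$. Every summand of $D(x,x')$ is therefore nonnegative. Keeping only those with $i\le k<j$ gives
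$$D(x,x')\ge F_k(x)-F_k(x')\ge0.$$
By antisymmetry,
$$\operatorname{Cov}(m,F_k)=\tfrac12\mathbb E\big[D(X,X')\{F_k(X)-F_k(X')\}\big]\ge\operatorname{Var}F_k.$$
If $K=2$, no summand is discarded, and equality holds.

In both models, $\kappa>0$ and $\kappa^2\le1-\mathcal G\le\kappa$, so $\kappa\le1$. ∎

### B.2 Proof of Corollary 1

The Cauchy–Schwarz bound in B.1 and the inequalities $1-\mathcal G\le\kappa$ and $I\le V$ give
$$\frac1I\le\frac{1-\mathcal G}{\kappa^2V}\le\frac1{\kappa V}\le\frac1{\kappa\sqrt{VI}}\le\frac1{\kappa I}.$$
The fourth term is the geometric mean of $1/I$ and $1/(\kappa^2V)$. ∎

## C Sharpness Along Calibration Paths

Put $\Xi=\log\Lambda_\lambda(Y)$ and $W=\Xi+\lambda\eta(X)$. Under $P_0$, the variable $W$ is independent of $(X,C)$, with density $f(v)=\exp(v-e^v)$, distribution function $F_W$, and variance $\pi^2/6$. We realize the entire path on the probability space of $(X,C,W)$.

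### C.1 Proof of Theorem 3

By Theorem 1, only the upper limit needs to be bounded. Norms below are $L^2$ norms. We have $u=\mathbb E(1-e^W\mid O)$ and $\mathbb E\{W(1-e^W)\}=-1$. Hence
$$1-e^W=-\frac6{\pi^2}(W-\mathbb EW)+k(W),\qquad\mathbb Ek(W)=\mathbb E\{Wk(W)\}=0.$$

*Step 1: a null perturbation that imitates $k(W)$.* Approximate $k$ in $L^2(f)$ by a smooth, compactly supported function. Subtracting small multiples of two fixed bump functions restores the two moment conditions. Call the result $k_1$. The moment conditions imply that $k_1f=\Psi''$ for a smooth, compactly supported function $\Psi$.

Let $g$ be the density of $\eta$. It is continuous and positive on an open set of probability one. We can choose a smooth function $q$, compactly supported in this set, with $\|q(\eta)/g(\eta)-1\|$ arbitrarily small. To do so, multiply $g$ by a continuous cutoff and mollify. Define
$$w_\lambda=\frac{q(\eta)\Psi''(W)+\lambda^{-1}q'(\eta)\Psi'(W)}{g(\eta)f(W)}.$$
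This function is bounded. Its product with the joint density $g(\eta)f(\xi+\lambda\eta)$ of $(\eta,\Xi)$ is
$$\lambda^{-1}\,\partial_\eta\partial_\xi\{q(\eta)\Psi(\xi+\lambda\eta)\},$$
which integrates to zero in each variable. Thus $\mathbb E(w_\lambda\mid X)=\mathbb E(w_\lambda\mid Y)=0$.

As $\lambda\to\infty$, we have $w_\lambda\to k_1(W)q(\eta)/g(\eta)$ in $L^2$. Given $\epsilon>0$, we can therefore arrange that $\|k(W)-w_\lambda\|\le\epsilon$ for all large $\lambda$. Proposition 1 then gives
$$\sqrt{e^\star I}\le\frac6{\pi^2}\,\|\mathbb E(W-\mathbb EW\mid O)\|+\epsilon. \tag{C.1}$$

*Step 2: the effect of censoring.* Put $\zeta=\lambda\eta+\log\Lambda_\lambda(C)\in(-\infty,\infty]$. Given $(X,C)$, the observation is equivalent to $W\wedge\zeta$. For fixed $z$, let $v(z)=\operatorname{Var}\mathbb E(W\mid W\wedge z)$. Then $v(z)\le\pi^2/6$, and $v(z)\to0$ as $z\to-\infty$. For every $M>0$,
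$$\|\mathbb E(W-\mathbb EW\mid O)\|^2\le\mathbb Ev(\zeta)\le\frac{\pi^2}6\,\mathbb P(\zeta>-M)+\sup_{z\le-M}v(z).$$

Since $\eta$ has a density and is independent of $C$, we have $\mathbb P(|\zeta|<M)\to0$ as $\lambda\to\infty$. Moreover,
$$I=\mathbb P(W\le\zeta)\ge F_W(M)\,\mathbb P(\zeta\ge M),$$
and $I>0$ is constant along the path. Letting $\lambda\to\infty$ and then $M\to\infty$ gives
$$\limsup_{\lambda\to\infty}\|\mathbb E(W-\mathbb EW\mid O)\|^2\le\frac{\pi^2}6I.$$
Since $\epsilon$ in (C.1) is arbitrary, $\limsup e^\star\le6/\pi^2$. ∎

### C.2 Proof of Proposition 2

**Part 1.** Write $F=1-S$ and $b=k\{F(Y)\}$, with $k\in L^2(0,1)$. For each $\varepsilon\in(0,1)$, there is an interval $J=(x_0,x_0+\varepsilon)\subset(0,1)$ on which $k$ is not almost everywhere constant. Otherwise, overlapping intervals would force $k$ to be constant.

Let $X$ be uniform on $(0,1)$. Put $\eta(X)=-x_0$ on $J$ and $\eta(X)=-X$ elsewhere. For an independent copy $(W',\eta')$ of $(W,\eta)$,
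$$F(Y)=\mathbb P(W'-\lambda\eta'\le W-\lambda\eta\mid W,X)\ \longrightarrow\ \xi=\begin{cases}x_0+\varepsilon F_W(W),&X\in J,\\X,&X\notin J,\end{cases}$$
almost surely. Each $F(Y)$ is uniform, and so is $\xi$. Approximating $k$ by bounded continuous functions therefore shows that $b\to k(\xi)$ in $L^2$. Consequently,
$$b-\mathbb E(b\mid X)\ \longrightarrow\ \phi=k(\xi)-\mathbb E\{k(\xi)\mid X\}\qquad\text{in }L^2.$$
The limit $\phi$ is nonzero and vanishes when $X\notin J$. Here $u=1-e^W$ and $I=1$, so
$$e(b)\to\frac{\{\mathbb E(\phi u)\}^2}{\mathbb E\phi^2}\le\mathbb E\big(u^2\mathbf 1\{X\in J\}\big)=\varepsilon.$$

**Part 2.** Apply the same construction to $s=1+\log\{1-F(Y)\}$ and $J=(1-\varepsilon,1)$. On $\{X\in J\}$, the limit of $s$ is $u+\log\varepsilon$, so $\phi=u\mathbf 1\{X\in J\}$. Since $V=I=1$, both $\kappa$ and $1-\mathcal G$ tend to $\varepsilon$. Hence $n_{\rm adj}/\sqrt{n_{\rm cond}n_{\rm unadj}}=(1-\mathcal G)/\kappa\to1$.

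**Part 3.** Use the time scale and notation of B.1. Since $Z$ is bounded, we have uniformly in $X$
$$\mathbb E(s\mid X)=\int_0^\tau\{Z-h(t)\}e^{-Zt}dt=\tau(Z-\mathbb EZ)+O(\tau^2).$$
Thus $\mathcal GV=\tau^2\operatorname{Var}Z+O(\tau^3)$. By (B.1), $V=\mathbb EH(U)$, and $h'(0)=-\operatorname{Var}Z$,
$$(1-\kappa)V=-\int_0^\tau th'(t)\,\mathbb P(Y>t)\,dt=\tfrac12\tau^2\operatorname{Var}Z+O(\tau^3).$$
Since $V\sim\tau\,\mathbb EZ$, we have $\kappa\to1$ and $\mathcal G/(1-\kappa)\to2$. Therefore $\mathcal G/(1-\kappa^2)\to1$. ∎
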